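\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\N}{\mathbb{N}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title{Bermudan optimal stopping with non-linear evaluations:\\
a short proof by cutting and postponing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textit{Abstract:}
We give a short proof of the theorem of Grigorova, Quenez and Yuan that, for Bermudan strategies and non-linear evaluations, it is optimal to stop when the value first meets the pay-off. Any strategy is improved by two alternating moves, cutting and postponing, and the improved strategies increase to the hitting time. The proof needs no Snell envelope, no dynamic programming and no martingale property, and the monotone Fatou hypothesis disappears. The evaluations are assumed local, knowledge preserving, monotone, consistent and left-upper-semicontinuous. Either the value or the pay-off is assumed left-upper-semicontinuous and dominated in $L^p$ up to the hitting time. Domination of the value is used in the original proof but is missing from the statement of January 2023. A linear example shows that the statement is false if no domination is assumed.

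\section{Introduction}

A central result of optimal stopping says that, under suitable regularity, one should stop the first time the reward equals the value.

For \emph{linear} expectations in discrete time, this theory is presented in \cite{CRS} and \cite{Neveu}. \cite{KQ} treat continuous time by means of families of random variables indexed by stopping times. \emph{Non-linear} versions were obtained, among others, by \cite{KS} for monetary utilities and by \cite{BY} for a class of non-linear expectations. \cite{GQY} consider general two-index evaluations $\rho_{S,\tau}$, with stopping restricted to a random countable grid. Their main result, Theorem 2.3, is the optimality of the first hitting time $\nu_k$.\footnote{All numbers and comments concerning that paper refer to the arXiv version of 13 January 2023. We have not compared it with the journal version, which is numbered differently.} Their proof builds maximizing sequences, obtains the supermartingale property of the value from a Fatou hypothesis, and proves a dynamic programming principle through a strict value family. It then derives a martingale property up to $\nu_k$ and applies an optimality criterion. The recent infinite-horizon study by \cite{GA} takes the same route.

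This note has two aims.
\begin{itemize}
\item[1.] We replace that chain of results by two observations. A strategy does not get worse if it is \emph{cut} at $\nu_k$. And wherever the value exceeds the pay-off, a strategy can be strictly \emph{postponed} without getting worse. Alternating the two moves drives any strategy up to $\nu_k$, and one passage to the limit ends the proof.
\item[2.] We identify the hypotheses that are needed. The Fatou property is not among them. Some domination is: the original proof uses $\sup_n|V(\theta_n\wedge\nu_k)|\in L^p$, where $V$ is the value and $(\theta_n)$ the grid, but the statement omits this condition and is false as it stands. We prove the theorem with this condition restored. We also show that the semicontinuity and domination conditions on the value can be imposed on the pay-off instead.
\end{itemize}

Improving stopping rules is an old idea. In the linear case, cutting a rule where continuation does not pay, and passing to the limit along increasing ``regular'' rules, go back to \cite{CR}; see also \citet[Chapter 3]{Ferguson}. We recall a related ordering of stopping times from \cite{BS}. Increasing sequences of improved rules also underlie forward improvement iteration (see \citealp{CIL}) and the policy iteration of \cite{KoS}, extended to monetary utilities in \cite{KS}. The ``approachable'' times of \cite{JY} express a similar idea for time-inconsistent problems. \cite{PP} avoid the Snell envelope in the linear case by a different method, based on compactness. Our contribution is an improvement argument that compares strategies only through almost sure inequalities, and therefore runs on the axioms of \cite{GQY} with no additivity and no continuity from below.

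Subsections \ref{s:frame} and \ref{s:problem} fix the setting. Subsection \ref{s:opt} states and proves the theorem, and then discusses its hypotheses. Section \ref{s:ex} contains the counterexample, and an evaluation without the Fatou property to which the theorem applies. For completeness, the Appendix proves the Snell envelope characterization and the dynamic programming principle under the original hypotheses. Neither is used elsewhere in the note.

\section{Optimality of the first hitting time}

\subsection{The framework}\label{s:frame}

We work on a complete probability space $(\Omega,\cf,P)$ with a filtration $(\cf_t)_{t\in[0,T]}$ satisfying the usual conditions, where $0<T<\infty$. All relations between random variables hold almost surely. We fix $p\in[1,\infty]$ and stopping times $0=\theta_0\le\theta_1\le\cdots$ with $\theta_n\uparrow T$, and we put $\theta_\infty:=T$.

A \emph{Bermudan strategy} is a stopping time $\tau$ such that $\tau(\omega)\in\{\theta_n(\omega):0\le n\le\infty\}$ for almost every $\omega$. We write $\Theta$ for the set of these strategies, and $\Theta_\sigma:=\{\tau\in\Theta:\tau\ge\sigma\}$ for $\sigma\in\Theta$. The set $\Theta_\sigma$ is stable under $\wedge$ and $\vee$. It is also stable under pasting: if $\pi_j\in\Theta_\sigma$ and $(A_j)$ is a countable $\cf_\sigma$-measurable partition of $\Omega$, then $\sum_j\pi_j\one_{A_j}\in\Theta_\sigma$. Since the grid is non-decreasing, every $\tau\in\Theta$ satisfies
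\begin{equation}\label{grid}
\tau\ge\theta_{n+1}\quad\text{on }\{\tau>\theta_n\}.
\end{equation}

\begin{definition}
A family $\phi=(\phi(\tau),\tau\in\Theta)$ of real random variables is \emph{admissible} if each $\phi(\tau)$ is $\cf_\tau$-measurable and $\phi(\tau)=\phi(\tau')$ on $\{\tau=\tau'\}$. It is \emph{$p$-integrable} if each $\phi(\tau)$ lies in $L^p$. We write $\phi\le\psi$ if $\phi(\tau)\le\psi(\tau)$ for all $\tau\in\Theta$.
\end{definition}

\subsection{The optimisation problem}\label{s:problem}

The pay-off is a $p$-integrable admissible family $\xi$. It is assessed by operators $\rho_{S,\tau}$, indexed by $S,\tau\in\Theta$. We number their possible properties as in \cite{GQY}.
\begin{itemize}
\item[(i)] $\rho_{S,\tau}$ maps $L^p(\cf_\tau)$ into $L^p(\cf_S)$.
\item[(ii)] \emph{Admissibility:} $\rho_{S,\tau}[\eta]=\rho_{S',\tau}[\eta]$ on $\{S=S'\}$.
\item[(iii)] \emph{Knowledge preservation:} $\rho_{S,\tau}[\eta]=\eta$ if $S\ge\tau$ and $\eta\in L^p(\cf_\tau)$.
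\item[(iv)] \emph{Monotonicity:} $\eta\le\eta'$ implies $\rho_{S,\tau}[\eta]\le\rho_{S,\tau}[\eta']$.
\item[(v)] \emph{Consistency:} $\rho_{S,\sigma}[\rho_{\sigma,\tau}[\eta]]=\rho_{S,\tau}[\eta]$ if $S\le\sigma\le\tau$.
\item[(vi)] \emph{Generalized zero-one law:} if $\tau,\tau'\in\Theta_S$ agree on $A\in\cf_S$, then $\rho_{S,\tau}[\psi(\tau)]=\rho_{S,\tau'}[\psi(\tau')]$ on $A$, for every $p$-integrable admissible $\psi$.
\item[(vii)] \emph{Monotone Fatou property:} $\rho_{S,\tau}[\eta]\le\liminf_n\rho_{S,\tau}[\eta_n]$ if $\eta_n,\eta\in L^p(\cf_\tau)$ and $\eta_n\uparrow\eta$.
\end{itemize}
\textbf{Throughout this section we assume (i)--(vi), but not (vii).}

For $\sigma\in\Theta$ and $\tau\in\Theta_\sigma$, set
\[
J(\sigma,\tau):=\rho_{\sigma,\tau}[\xi(\tau)],\qquad
V(\sigma):=\esssup_{\tau\in\Theta_\sigma}J(\sigma,\tau).
\]
The value $V(\sigma)$ is $\cf_\sigma$-measurable, and we allow it to be $+\infty$. The only outside result used in this section is that an essential supremum is the supremum of a countable subfamily \citep[Proposition VI-1-1]{Neveu}. Thus, for each $\sigma\in\Theta$, there are $\pi_0,\pi_1,\ldots\in\Theta_\sigma$ with
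\begin{equation}\label{countable}
V(\sigma)=\sup_{j\in\N}J(\sigma,\pi_j).
\end{equation}

\subsection{Optimal stopping times}\label{s:opt}

Fix $k\in\N$. The \emph{first hitting time} after $\theta_k$ is
\[
\nu_k:=\essinf\{\tau\in\Theta_{\theta_k}:V(\tau)=\xi(\tau)\}.
\]
It belongs to $\Theta_{\theta_k}$ by Lemma \ref{l:basic} below. To lighten the notation, we write $S:=\theta_k$ and $\nu:=\nu_k$ for the rest of this section. We call $\nu$ \emph{optimal} if $V(S)=J(S,\nu)$. The semicontinuity property of $\rho$ required in \cite{GQY} reads, at time $S$, as follows.
\begin{itemize}
\item[(L)] If $\tau_n\in\Theta_S$, $\tau_n\uparrow\nu$, and $\psi$ is a $p$-integrable admissible family with $\sup_n|\psi(\tau_n)|\in L^p$, then
\[
\limsup_n\rho_{S,\tau_n}[\psi(\tau_n)]\le\rho_{S,\nu}\big[\limsup_n\psi(\tau_n)\big].
\]
\end{itemize}

\begin{theorem}[Optimality of $\nu_k$]\label{t:main}
Let $\rho$ satisfy (i)--(vi).
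\begin{itemize}
\item[1.] Assume (L). Let $\phi$ be a $p$-integrable admissible family with $\xi\le\phi\le V$, such that
\begin{gather}
\limsup_n\phi(\theta_n\wedge\nu)\le\phi(\nu),\tag{A}\label{A}\\
\sup_n|\phi(\theta_n\wedge\nu)|\in L^p.\tag{D}\label{D}
\end{gather}
Then $\nu$ is optimal, that is, $V(\theta_k)=\rho_{\theta_k,\nu_k}[\xi(\nu_k)]$.
\item[2.] Under (i)--(vi) alone, $\nu$ is optimal if and only if $\limsup_nJ(S,\tau_n)\le J(S,\nu)$ for every sequence $\tau_n\uparrow\nu$ in $\Theta_S$.
\end{itemize}
\end{theorem}

The theorem of \cite{GQY}, with its missing hypothesis restored, is the case $\phi=V$ of Statement 1; see Subsection \ref{s:disc}.

\subsubsection{Elementary properties}

\begin{lemma}\label{l:basic}
Let $\sigma,\sigma'\in\Theta$ and $\tau\in\Theta_\sigma$.
\begin{itemize}
\item[(a)] $J(\sigma,\tau)=\xi(\sigma)$ on $\{\tau=\sigma\}$. In particular, $V\ge\xi$ and $V(T)=\xi(T)$.
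\item[(b)] $V(\sigma)=V(\sigma')$ on $\{\sigma=\sigma'\}$.
\item[(c)] Let $\sigma\ge S$. If $J(\sigma,\tau)\le\xi(\sigma)$, then $J(S,\tau)\le J(S,\sigma)$. The same holds with both inequalities reversed.
\item[(d)] $\nu\in\Theta_S$ and $V(\nu)=\xi(\nu)$. If $\sigma\ge S$, then $V(\sigma)>\xi(\sigma)$ on $\{\sigma<\nu\}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) On $\{\tau=\sigma\}\in\cf_\sigma$, properties (vi) and (iii) give $J(\sigma,\tau)=J(\sigma,\sigma)=\xi(\sigma)$.

(b) On $\{\sigma=\sigma'\}\in\cf_\sigma$ we have $\tau=\tau\vee\sigma'$. On this set, (vi) and (ii) give
\[
J(\sigma,\tau)=J(\sigma,\tau\vee\sigma')=J(\sigma',\tau\vee\sigma')\le V(\sigma').
\]
Take the essential supremum over $\tau$, and then exchange $\sigma$ and $\sigma'$.

(c) Apply the monotone operator $\rho_{S,\sigma}$ to both sides and use (v).

(d) Let $K$ be the least $n\in\{k,k+1,\ldots,\infty\}$ with $V(\theta_n)=\xi(\theta_n)$. Since $\{K=n\}\in\cf_{\theta_n}$, we have $\theta_K\in\Theta_S$, and $V(\theta_K)=\xi(\theta_K)$ by (b). If $\sigma\in\Theta_S$, then at each point of $\{\sigma<\theta_K\}$ we have $\sigma=\theta_n$ for some $k\le n<K$. So $V(\sigma)>\xi(\sigma)$ on this set, by (a) and (b). Hence $\theta_K$ is the least element of the set defining $\nu$, and $\nu=\theta_K$.
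\end{proof}

\subsubsection{Two ways of improving a strategy}

\begin{lemma}[Cutting]\label{l:cut}
For every $\tau\in\Theta_S$, we have $J(S,\tau)\le J(S,\tau\wedge\nu)$.
\end{lemma}

\begin{proof}
Put $\sigma:=\tau\wedge\nu$. On $\{\sigma=\tau\}$ we have $J(\sigma,\tau)=\xi(\sigma)$. Elsewhere $\sigma=\nu$, so $J(\sigma,\tau)\le V(\sigma)=V(\nu)=\xi(\nu)=\xi(\sigma)$. Apply Lemma \ref{l:basic}(c).
\end{proof}

\begin{lemma}[Postponing]\label{l:post}
For every $\sigma\in\Theta_S$, there is $\sigma^+\in\Theta_\sigma$ such that $J(S,\sigma)\le J(S,\sigma^+)$ and $\sigma^+>\sigma$ on $\{\sigma<\nu\}$.
\end{lemma}

\begin{proof}
Take $(\pi_j)$ as in \eqref{countable}, and let $A_j\in\cf_\sigma$ be the event that $j$ is the first index with $J(\sigma,\pi_j)>\xi(\sigma)$. The $A_j$ partition $C:=\{V(\sigma)>\xi(\sigma)\}$, which contains $\{\sigma<\nu\}$. Define $\sigma^+:=\pi_j$ on $A_j$, and $\sigma^+:=\sigma$ outside $C$. By (vi),
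\[
J(\sigma,\sigma^+)>\xi(\sigma)\ \text{ on }C,\qquad
J(\sigma,\sigma^+)=\xi(\sigma)\ \text{ outside }C.
\]
Lemma \ref{l:basic}(a) then forces $\sigma^+>\sigma$ on $C$, and Lemma \ref{l:basic}(c) gives $J(S,\sigma)\le J(S,\sigma^+)$.
\end{proof}

\subsubsection{The proof of the theorem}

\begin{proof}[Proof of Theorem \ref{t:main}]
Let $\tau\in\Theta_S$. We cut and postpone in turn:
\[
\tau_0:=\tau\wedge\nu,\qquad \tau_{n+1}:=\tau_n^+\wedge\nu .
\]
By Lemmas \ref{l:cut} and \ref{l:post},
\begin{equation}\label{chain}
J(S,\tau)\le J(S,\tau_0)\le J(S,\tau_1)\le\cdots.
\end{equation}
Moreover $\tau_n\le\tau_{n+1}\le\nu$, and $\tau_{n+1}>\tau_n$ on $\{\tau_n<\nu\}$. By \eqref{grid} and induction,
\begin{equation}\label{squeeze}
\theta_n\wedge\nu\le\tau_n\le\nu ,
\end{equation}
so $\tau_n\uparrow\nu$. Together with \eqref{chain}, this proves the ``if'' part of Statement 2. The ``only if'' part follows from the definition of $V(S)$.

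We turn to Statement 1. By \eqref{squeeze}, at almost every point $\tau_n$ equals $\nu$ or $\theta_j\wedge\nu$ for some $j\ge n$. As $\phi$ is admissible, \eqref{D} gives $\sup_n|\phi(\tau_n)|\in L^p$, and \eqref{A} gives $\limsup_n\phi(\tau_n)\le\phi(\nu)$. Also $\phi(\nu)=\xi(\nu)$, because $\xi\le\phi\le V$. Using \eqref{chain}, monotonicity and (L), we obtain
\[
J(S,\tau)\le\limsup_n\rho_{S,\tau_n}[\phi(\tau_n)]
\le\rho_{S,\nu}\big[\limsup_n\phi(\tau_n)\big]\le J(S,\nu).
\]
Since $\tau\in\Theta_S$ was arbitrary, $V(S)=J(S,\nu)$.
\end{proof}

\subsubsection{The hypotheses: discussion}\label{s:disc}

Theorem 2.3 of \cite{GQY} assumes (i)--(vii), (L), and
\begin{equation}\label{source}
V\text{ is $p$-integrable},\qquad \limsup_nV(\theta_n\wedge\nu)\le V(\nu).
\end{equation}
The second step of its proof applies (L) to $V$ along $(\theta_n\wedge\nu)$. This requires \eqref{D} for $\phi=V$, which does not follow from the other hypotheses (Subsection \ref{s:counter}). Case 1 below is therefore the result which that proof establishes, now without (vii).

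\begin{corollary}\label{c:cases}
Let $\rho$ satisfy (i)--(vi). Then $\nu_k$ is optimal in each of the following cases.
\begin{itemize}
\item[1.] (L) and \eqref{source} hold, and $\sup_n|V(\theta_n\wedge\nu)|\in L^p$.
\item[2.] (L) and \eqref{source} hold, and $\sup_n|\xi(\theta_n\wedge\nu)|\in L^p$.
\item[3.] (L) holds, $\sup_n|\xi(\theta_n)|\in L^p$, and $\limsup_n\xi(\theta_n)\le\xi(T)$.
\item[4.] $\theta_m=T$ for some deterministic $m\in\N$.
\end{itemize}
\end{corollary}

\begin{proof}
In Case 1, take $\phi=V$, which is admissible by Lemma \ref{l:basic}(b). In Case 2, take $\phi=\xi$. Then \eqref{A} follows from \eqref{source}, since $\xi\le V$ with equality at $\nu$.

In Case 3, take $\phi=\xi$ again. Condition \eqref{D} follows from $|\xi(\theta_n\wedge\nu)|\le|\xi(\theta_n)|\vee|\xi(\nu)|$. Condition \eqref{A} holds on $\{\nu=T\}$ by assumption, and on $\{\nu<T\}$ because there $\theta_n\wedge\nu=\nu$ for large $n$.

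In Case 4, \eqref{squeeze} gives $\tau_m=\nu$, and \eqref{chain} concludes.
\end{proof}

Case 3 makes no assumption on $V$. It also avoids the extra condition $\limsup_n\rho_{\theta_n,T}[\eta]\le\eta$, which \citet[Proposition 2.3]{GQY} use to transfer semicontinuity from $\xi$ to $V$. Case 4 is the finite situation treated separately in their appendix.

\begin{remark}
Condition \eqref{D} serves only to make (L) applicable. If one repairs the original statement by requiring the inequality in (L) for $\psi=V$ with no domination proviso, the same proof gives the conclusion.
\end{remark}

\begin{remark}
Lemmas \ref{l:cut} and \ref{l:post} and the proof of the theorem remain valid for any $S\in\Theta$ with $\theta_k\le S\le\nu_k$. So, under the hypotheses of Statement 1 with (L) assumed for all such $S$, we have $V(S)=J(S,\nu_k)$. Consistency then yields $\rho_{S,S'}[V(S')]=V(S)$ for $\theta_k\le S\le S'\le\nu_k$. The martingale property on which the original proof rests is thus a consequence of ours.
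\end{remark}

\section{Examples}\label{s:ex}

\subsection{Domination cannot be omitted}\label{s:counter}

We use the classical double-or-nothing game (see, e.g., \citealp{Ferguson}). Let $\Omega=\{1,2,\ldots\}$, with $P(\{j\})=2^{-j}$ and $N(\omega)=\omega$. Take $T=1$ and $\theta_n=1-2^{-n}$. For $\theta_n\le t<\theta_{n+1}$, let $\cf_t$ be generated by $\{1\},\ldots,\{n\}$, and let $\cf_1$ consist of all subsets of $\Omega$. Set $\rho_{S,\tau}[\eta]=E[\eta\mid\cf_S]$. For every $p\in[1,\infty]$, these operators satisfy (i)--(vii), and they satisfy (L) by the conditional Fatou lemma. Define admissible families by
\[
\xi(\theta_n)=(2^n-1)\one_{\{N>n\}},\qquad
M(\theta_n)=2^n\one_{\{N>n\}},\qquad \xi(T)=M(T)=0 .
\]

Let $\tau\in\Theta$. Since $\{N>n\}$ is an atom of $\cf_{\theta_n}$, the set $\{\tau=\theta_n\}\cap\{N>n\}$ is either empty or the whole atom. These sets are disjoint, whereas any two of the atoms meet, so at most one of the sets is non-empty. Hence the pair $(\xi(\tau),M(\tau))$ equals either $(0,0)$ or $(\xi(\theta_n),M(\theta_n))$ for a single deterministic $n$. In the latter case $n\ge m$ whenever $\tau\ge\theta_m$. In particular, $\xi$ and $M$ are $p$-integrable for every $p$.

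For $n\ge m$ we have $E[\xi(\theta_n)\mid\cf_{\theta_m}]=(1-2^{-n})M(\theta_m)$. It follows that $V=M$ and $\nu_0=\theta_N$. Also
\[
V(\theta_n\wedge\nu_0)=2^n\one_{\{N>n\}}\longrightarrow0=V(\nu_0).
\]
Thus (i)--(vii), (L) and \eqref{source} all hold. Nevertheless,
\[
\rho_{0,\nu_0}[\xi(\nu_0)]=0<1=V(0),
\]
and in fact no strategy is optimal. What fails is \eqref{D}, since $\sup_nV(\theta_n\wedge\nu_0)=2^{N-1}$ is not integrable.

\subsection{An evaluation without the Fatou property}

In the general framework of Subsection \ref{s:frame}, take $p=\infty$. Let $\rho_{S,\tau}[\eta]=m_S(\eta)$ be the worst-case evaluation, that is, the largest $\cf_S$-measurable random variable below $\eta$. Properties (i), (iii), (iv) and (v) are immediate.

For (ii) and (vi), suppose that $S=S'$ and $\eta=\eta'$ on a set $A\in\cf_S\cap\cf_{S'}$. Then $m_S(\eta)\one_A-\|\eta'\|_\infty\one_{A^c}$ is an $\cf_{S'}$-measurable minorant of $\eta'$. So $m_S(\eta)\le m_{S'}(\eta')$ on $A$, and equality follows by symmetry. Property (L) holds because $\limsup_nm_S(\eta_n)$ is an $\cf_S$-measurable minorant of $\limsup_n\eta_n$.

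By Case 3 of Corollary \ref{c:cases}, $\nu_k$ is optimal for every uniformly bounded pay-off with $\limsup_n\xi(\theta_n)\le\xi(T)$. Yet (vii) can fail. On the space of Subsection \ref{s:counter}, we have $\one_{\{N\le n\}}\uparrow1$, while $m_0(\one_{\{N\le n\}})=0$ for all $n$.

\section{Appendix: the Snell envelope and dynamic programming}

A $p$-integrable admissible family $U$ is a \emph{$(\Theta,\rho)$-supermartingale} if $\rho_{S,\sigma}[U(\sigma)]\le U(S)$ for all $S\le\sigma$ in $\Theta$. The following proposition contains Theorems 2.1 and 2.2 of \cite{GQY}. The proofs of Statements 1 and 2 are the standard ones, and that of Statement 3 dispenses with the strict value.

\begin{proposition}
Assume (i), (v), (vi), (vii), and that $V(\sigma)\in L^p$ for all $\sigma\in\Theta$.
\begin{itemize}
\item[1.] $\rho_{S,\sigma}[V(\sigma)]\le V(S)$ for all $S\le\sigma$ in $\Theta$. If (ii) holds, $V$ is a $(\Theta,\rho)$-supermartingale.
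\item[2.] If (ii), (iii) and (iv) hold, $V$ is the smallest $(\Theta,\rho)$-supermartingale above $\xi$.
\item[3.] If (iii) and (iv) hold, then $V(T)=\xi(T)$ and, for all $n\in\N$,
\[
V(\theta_n)=\xi(\theta_n)\vee\rho_{\theta_n,\theta_{n+1}}[V(\theta_{n+1})].
\]
\end{itemize}
\end{proposition}

\begin{proof}
Note that Lemma \ref{l:basic}(a) uses only (iii) and (vi), and Lemma \ref{l:basic}(b) only (ii) and (vi).

1. Take $(\pi_j)$ as in \eqref{countable}. Let $\hat\pi_m\in\Theta_\sigma$ equal $\pi_j$ on the event that $j$ is the first index attaining $\max_{i\le m}J(\sigma,\pi_i)$. By (vi), $J(\sigma,\hat\pi_m)\uparrow V(\sigma)$. By (vii) and (v),
\[
\rho_{S,\sigma}[V(\sigma)]\le\liminf_mJ(S,\hat\pi_m)\le V(S).
\]
Under (ii), $V$ is admissible by Lemma \ref{l:basic}(b).

2. We have $V\ge\xi$ by Lemma \ref{l:basic}(a). If $U\ge\xi$ is a $(\Theta,\rho)$-supermartingale, then $U(S)\ge\rho_{S,\tau}[U(\tau)]\ge J(S,\tau)$ for all $\tau\in\Theta_S$. Hence $U\ge V$.

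3. The terminal condition and the inequality ``$\ge$'' follow from Lemma \ref{l:basic}(a) and Statement 1. Conversely, let $\tau\in\Theta_{\theta_n}$ and $\tau':=\tau\vee\theta_{n+1}$. On $\{\tau=\theta_n\}$ we have $J(\theta_n,\tau)=\xi(\theta_n)$. On $\{\tau>\theta_n\}$ we have $\tau=\tau'$ by \eqref{grid}, so (vi), (v) and (iv) give
\[
J(\theta_n,\tau)=\rho_{\theta_n,\theta_{n+1}}[J(\theta_{n+1},\tau')]\le\rho_{\theta_n,\theta_{n+1}}[V(\theta_{n+1})].
\]
Taking the essential supremum over $\tau$ gives ``$\le$''.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bayraktar and Yao(2011)]{BY}
E.~Bayraktar and S.~Yao. Optimal stopping for non-linear expectations, Part II. \emph{Stochastic Process. Appl.} 121 (2011), 212--264.

\bibitem[Bismut and Skalli(1977)]{BS}
J.-M.~Bismut and B.~Skalli. Temps d'arr\^et optimal, th\'eorie g\'en\'erale des processus et processus de Markov. \emph{Z. Wahrsch. Verw. Gebiete} 39 (1977), 301--313.

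\bibitem[Chow and Robbins(1963)]{CR}
Y.~S.~Chow and H.~Robbins. On optimal stopping rules. \emph{Z. Wahrsch. Verw. Gebiete} 2 (1963), 33--49.

\bibitem[Chow et al.(1971)]{CRS}
Y.~S.~Chow, H.~Robbins and D.~Siegmund. \emph{Great Expectations: The Theory of Optimal Stopping}. Houghton Mifflin, 1971.

\bibitem[Christensen et al.(2021)]{CIL}
S.~Christensen, A.~Irle and J.~P.~Lemburg. Flexible forward improvement iteration for infinite time horizon Markovian optimal stopping problems. arXiv:2111.13443, 2021.

\bibitem[Ferguson(2008)]{Ferguson}
T.~S.~Ferguson. \emph{Optimal Stopping and Applications}. Electronic text, UCLA, 2008.

\bibitem[Grigorova and Aldalbahi(2026)]{GA}
M.~Grigorova and O.~Aldalbahi. Non-linear optimal stopping with Bermudan strategies: the infinite horizon case. arXiv:2608.08299, 2026.

\bibitem[Grigorova, Quenez and Yuan(2023)]{GQY}
M.~Grigorova, M.-C.~Quenez and P.~Yuan. Optimal stopping: Bermudan strategies meet non-linear evaluations. arXiv:2301.11102, version dated 13 January 2023. Journal version: \emph{Electron. J. Probab.} 29 (2024), 1--29.

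\bibitem[Jin and Yang(2026)]{JY}
H.~Jin and Y.~Yang. General optimal stopping without time consistency. arXiv:2601.23187, 2026.

\bibitem[Kobylanski and Quenez(2012)]{KQ}
M.~Kobylanski and M.-C.~Quenez. Optimal stopping time problem in a general framework. \emph{Electron. J. Probab.} 17 (2012), no.~72, 1--28.

\bibitem[Kolodko and Schoenmakers(2006)]{KoS}
A.~Kolodko and J.~Schoenmakers. Iterative construction of the optimal Bermudan stopping time. \emph{Finance Stoch.} 10 (2006), 27--49.

\bibitem[Kr\"atschmer and Schoenmakers(2010)]{KS}
V.~Kr\"atschmer and J.~Schoenmakers. Representations for optimal stopping under dynamic monetary utility functionals. \emph{SIAM J. Financial Math.} 1 (2010), 811--832.

\bibitem[Neveu(1975)]{Neveu}
J.~Neveu. \emph{Discrete-Parameter Martingales}. North-Holland, 1975.

\bibitem[Pennanen and Perkki\"o(2018)]{PP}
T.~Pennanen and A.-P.~Perkki\"o. Optimal stopping without Snell envelopes. arXiv:1812.04112, 2018.

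\end{thebibliography}

\end{document}
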